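\documentclass[a4paper,11pt]{article}
\usepackage{jheppub}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{Independent Neurons Cannot Realise a Local Interaction: $P(\phi)_2$ and Weakly Coupled $\phi^4_3$ Are Prime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{Neural network field theory has two mechanisms for producing interactions: the $1/N$ corrections of a sum of independent neurons, and correlations between the neurons. We ask whether the first can produce a local interacting theory when each neuron may be an arbitrary random distribution. Our main result is that $P(\phi)_2$ at any coupling, and $\phi^4_3$ at weak coupling, are prime. If the field is a sum of two independent random fields, then one of them is deterministic. Nothing is assumed about the variance, symmetry or parameter count of the summands. The proof shows that the complex zeros of the generating functional cannot be shared between two factors. The obstruction is stable under approximation. In any sequence of networks converging to one of these theories, a single block of dependent neurons must carry all the fluctuations. Networks of two or more independent, identically distributed neurons miss the theory by a fixed amount on three fixed observables of bounded momentum, whatever the width, architecture and cut-off. We also exclude such networks for the anharmonic oscillator, and as exact representations of lattice $\phi^4$ theory in every dimension.}

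\begin{document}
\maketitle
\flushbottom

\section{Introduction}
\label{sec:intro}

Neural Network Field Theory (NN-FT) specifies a Euclidean field by an architecture and a distribution for its parameters~\cite{HMS,Halverson,Demirtas}. In the basic construction the neurons of a hidden layer are drawn independently, and the field is
\begin{equation}
    f=\sum_{i=1}^N g_i ,
    \label{eq:net}
\end{equation}
where output weights and normalisation have been absorbed into the neurons $g_i$. The generating functional then factorises,
\begin{equation}
    \E\, e^{\int Jf}=\prod_{i=1}^N \E\, e^{\int Jg_i}.
    \label{eq:fact}
\end{equation}
For independent, identically distributed (iid) neurons with the usual scaling, the connected $n$-point function is of order $N^{1-n/2}$. A founding proposal of the subject is to read these terms as interactions. The alternative is to make the neurons statistically dependent~\cite{Demirtas}. This paper asks whether the first proposal can deliver the standard local interacting theories, for any choice of neuron at all.

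Harvey~\cite{Harvey} separated four versions of NN-FT. The theory may be the finite width ensemble or its limit, and the target may be a quantum field theory (QFT) or an effective field theory (EFT). He proved that in $d\ge2$ a non-trivial Euclidean-invariant, mean-square-continuous ensemble with finite variance at a point is never reflection positive. That theorem can be escaped through infinite variance or broken rotation invariance, and it gives no obstruction to a finite width EFT. Ferko and Mutchler~\cite{FM} treated further finite-parameter architectures, some with distributional neurons, and remarked that they knew no general proof that finite width ensembles are non-local. Deep networks with standard activations were treated in one dimension in~\cite{Learning}.

Each of these results restricts what a neuron may be, and any argument from the axioms alone must do so. Indeed, let each $g_i$ in \eqref{eq:net} be an independent copy of an interacting QFT, which is an admissible neuron in the sense of the universality theorem~\cite{FHM}. The sum is non-Gaussian and satisfies every Osterwalder--Schrader axiom. What it appears to lack is a local field equation of its own. We show that independence is incompatible with such an equation.

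In probability theory a law is called \emph{prime}, or indecomposable, if it is not the law of a sum of two independent non-deterministic terms~\cite{LO}. We prove that the $P(\phi)_2$ measures and the weakly coupled $\phi^4_3$ measure are prime. Since the summands are unrestricted, the result survives limits in which the width, the complexity of each neuron and the cut-off all grow. It therefore bears on all four versions of NN-FT, as summarised in Table~\ref{tab:grid}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}p{0.09\textwidth}p{0.42\textwidth}p{0.42\textwidth}@{}}
\toprule
& \textbf{Finite $N$} & \textbf{The limit}\\
\midrule
\textbf{QFT}
& No sum of two or more independent, non-deterministic neurons has the law of the target.
& Convergence to the target requires one block of dependent neurons to carry all the fluctuations.\\
\textbf{EFT}
& For iid neurons the error at bounded momenta has a positive lower bound, independent of width and cut-off.
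& The same bound holds in the limit, and no splitting into independent parts survives removal of the cut-off.\\
\bottomrule
\end{tabular}
\caption{Our results for the four versions of NN-FT defined in~\cite{Harvey}, with target $P(\phi)_2$ or weakly coupled $\phi^4_3$. The neurons are arbitrary.}
\label{tab:grid}
\end{table}

Two earlier results are closest to ours. Hegerfeldt~\cite{Hegerfeldt} introduced prime decompositions of fields in 1975, and showed that the fields of $\phi^4_2$ theory either are prime or contain prime factors. Theorem~\ref{thm:main} decides this alternative for the Euclidean measure. On a finite lattice, Jejjala and Robinson~\cite{JR} showed that no invertible linear change of variables makes the coordinates of $\phi^4$ theory independent. Their argument first forces the features to have disjoint supports and then uses connectedness, and ours has the same outline. Their computation differentiates the action in the new coordinates, which is not possible for a general sum, where the field does not determine the summands. They also bound the number of iid neurons by a multiple of the inverse renormalised coupling, using the fourth cumulant. We exclude every $N\ge2$, however weak the coupling.

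Section~\ref{sec:obs} states the obstruction and its stable form, and Section~\ref{sec:cons} draws the consequences for the four cases. Section~\ref{sec:other} treats one dimension and the lattice, Section~\ref{sec:ways} describes what the theorems leave available, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{The Obstruction}
\label{sec:obs}

We first list the properties of the target theories that we use. Let $\mu$ be a probability measure on tempered distributions $\phi$ on $\R^d$. A \emph{source} is a complex Schwartz function $J$, and we write
\begin{equation}
    Z(J)=\E_\mu\, e^{\phi(J)},\qquad \|J\|=\|J\|_{1}+\|J\|_{2}.
\end{equation}
Translation by $a$ is denoted $T_a$, and $L=-\Delta+m^2$ with $m>0$. A \emph{polynomial} $F$ is a polynomial in finitely many smeared fields, and $\partial_hF$ is its derivative under $\phi\to\phi+th$. All our targets satisfy:
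\begin{itemize}
\item[(A1)] $\mu$ obeys the Osterwalder--Schrader axioms~\cite[Chapter~6]{GJ}. In particular it is Euclidean invariant and reflection positive, and it clusters: $\E[F\,T_aF']\to\E[F]\,\E[F']$ as $|a|\to\infty$, for $F,F'\in L^2(\mu)$.
\item[(A2)] For real $h$, $\log Z(h)\le c\,(\|h\|_1+\|h\|_2^2)$. For each real $h\in C_c^\infty$, $\log Z(th)=o(t^2)$ as $t\to\pm\infty$.
\end{itemize}
The second half of (A2) says that the tails are lighter than Gaussian.

Let $P$ be a real polynomial of even degree $p\ge4$ with positive leading coefficient. A \emph{$P(\phi)_2$ vacuum} is a measure in $d=2$ satisfying (A1), (A2) and:
\begin{itemize}
\item[(P1)] On each bounded region, $\mu$ has a density with respect to the free field of mass $m$, and this density is in $L^r$ for some $r>1$.
\item[(P2)] For $h\in C_c^\infty$ and polynomial $F$,
\begin{equation}
    \E\Big[\Big(\phi(Lh)+\int h\,{:}P'(\phi){:}\Big)F\Big]=\E[\partial_hF].
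    \label{eq:SD2}
\end{equation}
\end{itemize}
For every such $P$, Fr\"ohlich and Simon~\cite{FS} construct a measure satisfying (A1), (P1) and the Dobrushin--Lanford--Ruelle equations, of which (P2) is the infinitesimal form. It obeys $\log Z(h)\le c\int(|h|+|h|^{p/(p-1)})$, which implies (A2). See also~\cite[Chapters~11 and~12]{GJ}.

A \emph{$\phi^4_3$ vacuum} with coupling $\lambda>0$ is a measure in $d=3$ satisfying (A1), (A2) and:
\begin{itemize}
\item[(Q1)] $\mu$ is a continuum and infinite volume limit of the periodic nearest-neighbour lattice measures with interaction $\frac\lambda4\phi^4$ and a mass counterterm. Their two-point functions differ from the free lattice propagator of mass $m$ by functions bounded in $L^1\cap L^\infty$, uniformly in spacing and volume.
\item[(Q2)] There are a Schwartz function $\rho$ of integral one, a sequence $\eps\to0$ and constants $c_\eps$ such that, with $\rho_{\eps,x}=\eps^{-3}\rho((\cdot-x)/\eps)$, for $g\in C_c^\infty$ and polynomial $F$,
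\begin{equation}
    \lambda\lim_{\eps\to0}\int g(x)\,\E\big[\big(\phi(\rho_{\eps,x})^3-c_\eps\phi(\rho_{\eps,x})\big)F\big]dx=\E[\partial_gF]-\E[\phi(Lg)F].
    \label{eq:SD3}
\end{equation}
\end{itemize}
These properties are known for sufficiently small $\lambda$. The limit exists and satisfies (A1)~\cite{FO,MS,HM,DHYZ}. The propagator bound is proved in~\cite{BFS2,BD}, and it gives the first half of (A2) through the Gaussian inequality recalled in Appendix~\ref{app:3d}. The second half follows from $\E\,e^{\beta\phi(h)^4}<\infty$ for small $\beta>0$~\cite{HS}. Equation~\eqref{eq:SD3} is the Dyson--Schwinger hierarchy of~\cite[Section~6]{GH}, with $\rho$ a Littlewood--Paley kernel.

Of the neurons we ask only that they can be smeared. Fix a vector space $\cD$ of real Schwartz functions, dense for $\|\cdot\|$. Examples are $C_c^\infty$ and the functions with compactly supported Fourier transform. A \emph{random field} is a family of real random variables $X(h)$, linear in $h\in\cD$. It is \emph{deterministic} if every $X(h)$ is almost surely constant. The following theorem is proved in Appendices~\ref{app:main}--\ref{app:3d}.

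\begin{theorem}
\label{thm:main}
Let $\mu$ be a $P(\phi)_2$ or $\phi^4_3$ vacuum. If $X$ and $Y$ are independent random fields and $X+Y$ has law $\mu$, then $X$ or $Y$ is deterministic.
\end{theorem}

The mechanism is as follows. A decomposition gives $Z=Z_1Z_2$, and light tails force each non-trivial factor to have complex zeros. Placing a zero of $Z_1$ far from a zero of $Z_2$ produces a source $J$ at which both factors vanish. There the two-point function has rank two,
\begin{equation}
    \E\big[\phi(x)\phi(y)e^{\phi(J)}\big]=n_1(x)n_2(y)+n_2(x)n_1(y),\qquad n_i=\frac{\delta Z_i}{\delta J}.
    \label{eq:ranktwo}
\end{equation}
A local interaction gives this kernel a singularity along $x=y$, unless a suitable composite operator has zero expectation. For $\phi^4$ theory that operator is $\phi^2$. A kernel of finite rank cannot have such a singularity, so $n_1n_2=0$. Finally, $n_1$ and $n_2$ are analytic inside a source-free slab, where they cannot have disjoint non-empty supports.

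A computation needs only approximate agreement with the target, so we also give a stable version. Call a sequence of random fields $X_n$ \emph{asymptotically deterministic} if $|\E\,e^{iX_n(h)}|\to1$ for all $h\in\cD$. Equivalently, each $X_n(h)$ minus a suitable constant tends to zero in probability. The proof of the next theorem is in Appendix~\ref{app:stable}.

\begin{theorem}
\label{thm:stable}
Let $\mu$ be a $P(\phi)_2$ or $\phi^4_3$ vacuum.
\begin{itemize}
\item[\rm(a)] Let $f_n=\sum_ig_{n,i}$ be finite sums of independent random fields, with $f_n(h)\to\phi(h)$ in law for every $h\in\cD$. Then there are indices $i_n$ such that $f_n-g_{n,i_n}$ is asymptotically deterministic.
\item[\rm(b)] There are $h_1,h_2,h_3\in\cD$ and $\delta>0$, depending only on $\mu$ and $\cD$, with the following property. For every $N\ge2$ and every sum $f$ of $N$ iid random fields, the laws of $(f(h_j))_{j\le3}$ and $(\phi(h_j))_{j\le3}$ on $\R^3$ are at L\'evy--Prokhorov distance at least $\delta$.
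\end{itemize}
\end{theorem}

\section{Consequences of the Obstruction}
\label{sec:cons}

We take the four cases of Table~\ref{tab:grid} in turn. The target is always a $P(\phi)_2$ or $\phi^4_3$ vacuum.

\subsection{(QFT\,$|$\,finite $N$): the $1/N$ corrections are not the local interaction}

By Theorem~\ref{thm:main}, a network \eqref{eq:net} with two or more independent non-deterministic neurons never has the law of the target. Neither escape from the theorem of~\cite{Harvey} helps. The neurons may have infinite variance at a point and need not share any symmetry of the target. Each may itself be a deep network with infinitely many parameters.

This answers the locality question of~\cite{FM} for independent neurons and polynomial interactions in two dimensions. An ensemble of this form that satisfies (A1), (A2) and (P1) cannot solve \eqref{eq:SD2} for any interacting $P$. The interaction is essential, since a free field is a sum of $N$ iid rescaled free fields for every $N$.

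\subsection{(QFT\,$|$\,the limit): independence must be broken completely}

Independent neurons can have non-Gaussian limits if their laws vary with the width. If each neuron becomes negligible the limit is infinitely divisible, and it is classical that such laws cannot have the light tails of (A2)~\cite{LO}. This leaves limits in which several neurons, or several groups of neurons, remain macroscopic.

Theorem~\ref{thm:stable}(a) excludes these too. Group the neurons into mutually independent blocks, with arbitrary correlations inside each block. If the network converges to the target, all but one of the blocks together contribute only a deterministic shift. Independence must therefore be broken across the whole fluctuating part of the network.

\subsection{(EFT\,$|$\,finite $N$): the error does not decouple}

A violation of reflection positivity might be confined to the cut-off scale $\Lambda$, which is why this case was left open in~\cite{Harvey}. Our obstruction cannot be confined in that way. Take $\cD$ to consist of functions with compactly supported Fourier transform. The observables of Theorem~\ref{thm:stable}(b) then involve only momenta below some $p_0$ fixed by the target. An effective description of the target should reproduce them with an error that vanishes as $p_0/\Lambda\to0$. For iid neurons the error stays above $\delta$, even if the architecture, the prior and the width $N\ge2$ are chosen afresh for every $\Lambda$.

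We do not compute $\delta$, and it tends to zero with the coupling. Indeed, no fixed set of correlators detects the obstruction at very weak coupling. To see this, fix $N$, an order $k$ and finitely many linearly independent test functions. The moments up to order $k$ of a non-degenerate Gaussian lie in the interior of the convex set of all moment vectors, since a non-zero, non-negative polynomial has positive Gaussian mean. If the target moments are close enough to the free ones, the target cumulants divided by $N$ are therefore the cumulants, up to order $k$, of some random vector. A sum of $N$ copies matches all these correlators exactly. This confirms the warning in~\cite{Harvey} that matching order by order does not establish matching of the measures.

\subsection{(EFT\,$|$\,the limit): regulated theories inherit the constraint}

The bound in Theorem~\ref{thm:stable}(b) is uniform in $N$, so it holds for every infinite width limit of iid networks. Part (a) applies with $f_n$ the regulated theory at a cut-off $\Lambda_n\to\infty$. For instance, a construction that samples low and high momenta independently, with a fixed dividing scale, cannot converge to the target.

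\section{One Dimension and the Lattice}
\label{sec:other}

The last step in the proof of Theorem~\ref{thm:main} joins two points by a thin slab, and needs a continuum of dimension at least two. For iid neurons this step is unnecessary. Equation~\eqref{eq:fact} makes $Z$ an $N$th power, so it is enough to control the multiplicity of its zeros. The following is proved in Appendix~\ref{app:stable}.

\begin{theorem}
\label{thm:other}
\begin{itemize}
\item[\rm(a)] Theorem~\ref{thm:stable}{\rm(b)} holds in $d=1$ for the ground state path measure of every anharmonic oscillator whose potential is a polynomial of degree at least four, bounded below.
\item[\rm(b)] Let $V$ be a finite set, $A$ a real symmetric matrix indexed by $V$, and $\lambda>0$. The probability measure on $\R^V$ with action $\frac12(\phi,A\phi)+\frac\lambda4\sum_x\phi_x^4$ is not the law of a sum of $N$ iid random vectors for any $N\ge2$.
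\end{itemize}
\end{theorem}

Part (a) covers every choice of neuron, in the dimension where finite variance is no obstacle. Part (b) includes lattice $\phi^4$ theory in $d=4$ at any spacing, finite volume and coupling. In that case we make no claim that the error is uniform in the spacing.

\section{Two Ways Forward}
\label{sec:ways}

The theorems assume that the output is a sum and that its terms are independent. A construction of these targets must give up one of the two.

\subsection{Correlate the neurons.}
Reweighting the prior by the interaction~\cite{Demirtas} couples the neurons to one another, as Theorem~\ref{thm:stable}(a) requires. Frank's construction of $\phi^4_2$ in finite volume~\cite{Frank} and the lattice simulations of~\cite{JR} use dependent parameters. Our results show that this dependence cannot be traded for a more elaborate neuron. Hidden layers shared between the neurons are another source of dependence, and networks with such layers are not covered by the theorems.

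\subsection{Give up additivity.}
Independent parameters are harmless if a non-linear map mixes them. Normalising flows work in this way~\cite{Albergo}, and the universality theorem~\cite{FHM} guarantees that some such map exists for every target. Our results say only that this map cannot split into two non-trivial terms depending on disjoint sets of the parameters.

\section{Conclusion}
\label{sec:conc}

The $P(\phi)_2$ vacua and the weakly coupled $\phi^4_3$ vacuum have no non-trivial independent summands. The $1/N$ corrections of independent neurons therefore cannot supply their interactions, either exactly or in any limit of growing width, complexity and cut-off. Of the two mechanisms proposed for interactions in NN-FT, only the breaking of independence can reach these theories.

Several questions remain. We have invoked the hypotheses in three dimensions only at weak coupling, and in one dimension and on the lattice we have treated only identically distributed summands. It would also be useful to know how quickly $\delta$ vanishes with the coupling, since this decides whether independent neurons can still serve as an approximation of fixed accuracy.

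\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The space of sources carries the norm $\|\cdot\|$. A functional is \emph{holomorphic} if it is locally bounded and holomorphic on finite-dimensional affine subspaces. By Cauchy's estimates it is then continuous, as are its directional derivatives $D_h$. By (A2), $Z$ is holomorphic everywhere and bounded on bounded sets, with
\[
    D_{h_1}\cdots D_{h_k}Z(J)=\E\big[\phi(h_1)\cdots\phi(h_k)e^{\phi(J)}\big].
\]
A zero of $Z$ is \emph{simple} if the differential $dZ$ does not vanish there. The field equation enters only through the next proposition, proved in Appendix~\ref{app:2d} for $d=2$ and in Appendix~\ref{app:3d} for $d=3$.

\begin{proposition}
\label{prop:contact}
Let $\mu$ be a $P(\phi)_2$ or $\phi^4_3$ vacuum.
\begin{itemize}
\item[\rm(i)] For $h$ supported in a compact set $K$, $|D_hZ(J)|\le C\|h\|_1$, where $C$ depends only on $K$ and a bound on $\|J\|$.
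\item[\rm(ii)] Suppose that $Z=u_1\cdots u_k$ near $J_0$, where $k\ge2$ and the $u_i$ are holomorphic and vanish at $J_0$. Write $n_i=du_i(J_0)$. Assume either that
\begin{itemize}
\item[\rm(a)] all the $u_i$ are equal and $n_1\ne0$, or that
\item[\rm(b)] $k=2$ and $n_1,n_2$ are linearly independent.
\end{itemize}
Then the distributions $n_i$ are continuous functions and $n_1(x)n_2(x)=0$ for all $x$. In particular, case {\rm(a)} cannot occur.
\end{itemize}
\end{proposition}

The continuity in (ii) follows from (i). By (i) and Cauchy's estimates, the distribution $h\mapsto D_hD_{w_1}\cdots D_{w_l}Z(J)$ is a locally bounded function, and it depends continuously on $(J,w_1,\dots,w_l)$ in $L^\infty_{\rm loc}$. Translating it amounts to translating $J$ and the $w_j$, which is continuous in norm. It is therefore a continuous function, whose value at $x$ we write $D_xD_{w_1}\cdots D_{w_l}Z(J)$. In case (a), choose $w$ with $n_1(w)=1$. Then $k!\,n_1(x)=D_xD_w^{k-1}Z(J_0)$. In case (b), choose $e_1,e_2$ with $\det(n_i(e_j))\ne0$. Then $n_1$ and $n_2$ are found by solving
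\begin{equation}
    D_xD_{e_j}Z(J_0)=n_2(e_j)\,n_1(x)+n_1(e_j)\,n_2(x),\qquad j=1,2.
    \label{eq:solve}
\end{equation}

Now suppose that neither $X$ nor $Y$ is deterministic. We use only that they are linear over $\mathbb Q$ on a dense $\mathbb Q$-subspace of real test functions.

\paragraph{Step 1: both factors have zeros.}
This step is classical~\cite{LO}. For real $h$, independence gives $\E e^{X(h)}\,\E e^{Y(h)}=Z(h)$, so both factors are finite. Move the mean of $X$ into $Y$, so that $\E X(h)=0$ and $\E Y(h)=\E\phi(h)$, a multiple of $\int h$. By Jensen's inequality,
\[
    \E e^{X(h)}\le Z(h)\,e^{-\E\phi(h)},\qquad \E e^{Y(h)}\le Z(h).
\]
Both $X(h)$ and $Y(h)$ have second moment at most $\E\phi(h)^2\le C\|h\|^2$. They therefore extend by continuity and linearity to all sources, and the displayed bounds persist by Fatou's lemma. Their generating functionals $Z_1,Z_2$ are holomorphic and bounded on bounded sets, and $Z=Z_1Z_2$.

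Choose a real $h\in C_c^\infty$ with $\operatorname{Var}X(h)>0$. By (A2), $|Z_1(th)|\le e^{o(|t|^2)}$ for complex $t$. If this function had no zeros, Hadamard's theorem would make its logarithm linear in $t$, and the variance would vanish. So $Z_1$ has a zero, and likewise $Z_2$.

\paragraph{Step 2: each factor vanishes at a simple zero of $Z$.}
The order of a zero is the order of the first non-vanishing derivative. Let $J_0$ be a zero of $Z_1$ of the smallest possible order $l$, and choose $e$ with $D_e^lZ_1(J_0)\ne0$. By Rouch\'e's theorem, for $J$ in a small ball $U$ about $J_0$ the function $s\mapsto Z_1(J+se)$ has exactly $l$ zeros in a fixed small disc, counted with multiplicity. Each has multiplicity at least $l$, so they coincide at one point $\sigma(J)$. The argument principle shows that $\sigma$ is holomorphic, and $\sigma(J+te)=\sigma(J)-t$ shows that $d\sigma\ne0$.

Put $\hat J=J+\sigma(J)e$, which is a zero of $Z_1$. Expanding in the direction $e$,
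\[
    Z(J)=\sum_{j\ge1}\frac{(-\sigma(J))^j}{j!}\,D_e^jZ(\hat J).
\]
Since $Z(0)=1$, $Z$ is not identically zero on $U$. Let $k$ be the least $j$ for which $D_e^jZ(\hat J)$ is not identically zero on $U$. Pick $J$ very close to $J_0$ at which it is non-zero, and set $J_1=\hat J\in U$. Then $\sigma(J_1)=0$ and $Z=\sigma^k\omega$, with $\omega$ holomorphic and $\omega(J_1)\neq0$. Near $J_1$ we thus have $Z=u^k$, where $u=\sigma\omega^{1/k}$ and $du(J_1)\ne0$. Proposition~\ref{prop:contact} forces $k=1$.

Hence $J_1$ is a simple zero of $Z$ with $Z_1(J_1)=0$. In the same way there is a simple zero $J_2$ with $Z_2(J_2)=0$.

\paragraph{Step 3: clustering makes the two zero sets cross.}
At a simple zero of a product, exactly one factor vanishes. On a connected set of simple zeros it is always the same factor, since the two alternatives define disjoint closed subsets. The translates $T_aJ_2$ form such a set, so $Z_2(T_aJ_2)=0$ for every $a$.

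Choose $e_i$ with $D_{e_i}Z(J_i)\ne0$, and let $E_i$ be the complex span of $J_i$ and $e_i$. The functions
\[
    (K_1,K_2)\mapsto Z_i(K_1+T_aK_2),\qquad (K_1,K_2)\in E_1\times E_2,
\]
are bounded on compact sets, uniformly in $a$. By Montel's theorem they converge locally uniformly, along a sequence $|a|\to\infty$, to entire functions $\zeta_i$. By clustering,
\[
    \zeta_1\zeta_2=Z(K_1)Z(K_2),\qquad \zeta_1(J_1,0)=0,\qquad \zeta_2(0,J_2)=0.
\]
The set of $K_2\in E_2$ with $Z(K_2)\ne0$ is connected and dense, and contains $0$. For these $K_2$, the point $(J_1,K_2)$ is a simple zero of $\zeta_1\zeta_2$. Therefore $\zeta_1(J_1,\cdot)\equiv0$, and similarly $\zeta_2(\cdot,J_2)\equiv0$.

Now restrict to $K_i=J_i+s_ie_i$. Then $\zeta_i$ is divisible by $s_i$, while $\zeta_1\zeta_2$ is $s_1s_2$ times a function that does not vanish at $s=0$. So the map $s\mapsto(\zeta_1,\zeta_2)$ has a zero with invertible Jacobian. Such a zero persists under small locally uniform perturbations. Taking $a$ large in our sequence, and renaming $T_ae_2$ as $e_2$, we obtain a source $J_*$ with
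\begin{equation}
    Z_1(J_*)=Z_2(J_*)=0,\qquad \det\big(D_{e_j}Z_i(J_*)\big)\ne0 .
    \label{eq:cross}
\end{equation}

\paragraph{Step 4: the source can be removed from a slab.}
At $J_*$ we are in case (b) of Proposition~\ref{prop:contact}, with $u_i=Z_i$. The continuous functions $n_i$ are not identically zero, so there are points $x_i$ with $n_i(x_i)\ne0$. Since $d\ge2$, some hyperplane $\Pi$ contains both points. Choose coordinates in which $\Pi=\{x^0=0\}$.

Let $\chi$ be smooth, equal to $0$ on $[-2,2]$ and to $1$ outside $[-3,3]$, and put $\chi_\eta(x)=\chi(x^0/\eta)$. For every source, $\chi_\eta J\to J$ in norm as $\eta\to0$. Apply persistence of the zero to
\[
    s\mapsto(Z_1,Z_2)\big(\chi_\eta(J_*+s_1e_1+s_2e_2)\big).
\]
For small $\eta$ this gives a solution of \eqref{eq:cross}, with directions $\chi_\eta e_j$, which tends to $J_*$ as $\eta\to0$. By \eqref{eq:solve} and the continuity noted there, the corresponding values $n_i(x_i)$ converge too. We may therefore assume that $J_*,e_1,e_2$ vanish on the slab $|x^0|\le2\eta$, while still $n_i(x_i)\ne0$.

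By \eqref{eq:solve}, $n_2(h)$ is now a finite sum of terms $\E[F_-\phi(h)F_+]$, where $F_\pm$ has all moments and depends only on the field in $\pm x^0>\eta$.

\paragraph{Step 5: analyticity along the slab.}
Let $\Theta$ be reflection in $\Pi$, and let $[F]$ be the vector defined by a positive-time observable $F$ in the Osterwalder--Schrader Hilbert space. The Hamiltonian and momentum satisfy $|\mathbf P|\le H$~\cite[Chapters~6 and~19]{GJ}. Write $T_t$ for time translation. For $h$ supported in the ball of radius $r<\eta$ about the origin, and $F$ with all moments, set
\[
    B_h[F]=\big[e^{\phi(T_rh)}\,T_{2r}F\big].
\]
This is a bounded operator, by the standard method of multiple reflections~\cite[Chapter~10]{GJ}. Indeed its formal adjoint is $B_h^\dagger=B_{\Theta\bar h}$, and repeated use of the Cauchy--Schwarz inequality gives, for $n$ a power of two,
\[
    \|B_h[F]\|^2\le\|[F]\|^{2-2/n}\,\big\langle[F],(B_h^\dagger B_h)^n[F]\big\rangle^{1/n}.
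\]
The last matrix element contains $2n$ disjointly supported copies of $h$. By H\"older's inequality and (A2) it is at most $\|F\|_{L^4}^2\exp\big(nc(2\|h\|_1+4\|h\|_2^2)\big)$. Letting $n\to\infty$ gives $\|B_h\|^2\le\exp\big(c(2\|h\|_1+4\|h\|_2^2)\big)$. By Cauchy's formula, $\Phi_h=\frac{d}{dz}B_{zh}|_{z=0}$ is bounded as well.

For $\mathbf x\in\Pi$, put $\psi_\pm(\mathbf x)=e^{-i\mathbf x\cdot\mathbf P}e^{-(\eta-r)H}\psi_\pm$, where $\psi_+=[T_{-\eta}F_+]$ and $\psi_-=[T_{-\eta}\Theta\bar F_-]$. Then
\[
    \E\big[F_-\,\phi(T_{\mathbf x}h)\,F_+\big]=\big\langle\psi_-(\mathbf x),\Phi_h\,\psi_+(\mathbf x)\big\rangle .
\]
Since $|\mathbf P|\le H$, the vectors $\psi_\pm(\mathbf x)$ are real analytic in $\mathbf x$. Hence $\mathbf x\mapsto n_2(T_{\mathbf x}h)$ is real analytic on $\Pi$.

\paragraph{Step 6: the contradiction.}
By Proposition~\ref{prop:contact}, $n_1n_2=0$. Since $n_1(x_1)\ne0$, the function $n_2$ vanishes near $x_1$. For small $r$, the analytic function $n_2(T_{\mathbf x}h)$ then vanishes on an open subset of $\Pi$, and so on all of $\Pi$. Letting $h$ tend to a delta function gives $n_2(x_2)=0$, contrary to the choice of $x_2$.\hfill$\square$

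\section{Proof of Proposition~\ref{prop:contact} in two dimensions}
\label{app:2d}

For a polynomial $Q$ in one variable and $g\in C_c^\infty$, write $Q(g)=\int g\,{:}Q(\phi){:}$. Let $\rho_{\eps,x}$ be a compactly supported mollifier centred at $x$, and let $\mu_0$ be the free measure.

\paragraph{Step 1: Wick polynomials.}
Let $g$ be supported in a fixed compact set and let $q<\infty$. By (P1), H\"older's inequality and hypercontractivity,
\[
    \|Q(g)\|_{L^q(\mu)}^2\le C\|Q(g)\|_{L^2(\mu_0)}^2=C\iint\overline{g(x)}\,R(x-y)\,g(y)\,dx\,dy .
\]
Here $R$ is a polynomial in the free propagator, so it is locally square integrable and defines a compact operator on $L^2$ of the compact set. Consequently
\begin{equation}
    \|Q(g)\|_{L^q(\mu)}\le C\|g\|_2,\qquad \|Q(ge^{i\xi\cdot x})\|_{L^q(\mu)}\to0\quad\text{as }|\xi|\to\infty .
    \label{eq:RL}
\end{equation}
The same comparison shows that Wick polynomials of the mollified field converge to $Q(g)$ in every $L^q(\mu)$. By (A2), the series for $e^{\phi(J)}$ also converges in every $L^q(\mu)$. So \eqref{eq:SD2} extends to $F$ containing factors $e^{\phi(J)}$ and $Q(g)$, with $\partial_hQ(g)=Q'(gh)$.

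\paragraph{Step 2: proof of (i).}
By \eqref{eq:SD2} and \eqref{eq:RL}, $|D_hZ(J)|+|D_{Lh}Z(J)|\le C\|h\|_2$ for $h$ supported in a fixed compact set, uniformly for bounded $\|J\|$. Elliptic regularity bounds the distribution $h\mapsto D_hZ(J)$ in $H^2_{\rm loc}$, and so in $L^\infty_{\rm loc}$.

\paragraph{Step 3: null polynomials.}
Let $\Sigma$ be the common zero set of the $u_i$ in a small neighbourhood of $J_0$. All derivatives of $Z$ of order less than $k$ vanish on $\Sigma$. Call $v$ \emph{tangent} at $J\in\Sigma$ if $D_vu_i(J)=0$ for all $i$. Tangent sources form a subspace of codimension at most two. By the implicit function theorem in finitely many variables, each is the velocity of a holomorphic curve in $\Sigma$.

Fix $w$ with $n_1(w)=1$, and put $F_J=\phi(w)^{k-2}e^{\phi(J)}$. Call $Q$ \emph{null} if
\[
    \E[Q(g)F_J]=0\qquad\text{for all }J\in\Sigma\text{ and }g\in C_c^\infty .
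\]
Null polynomials form a vector space containing all polynomials of degree at most one. It also contains $P'$, because \eqref{eq:SD2} expresses $\E[P'(g)F_J]$ through derivatives of $Z$ of order less than $k$.

\paragraph{Step 4: the derivative of a null polynomial is null.}
Let $Q$ be null and $J\in\Sigma$. Differentiating along curves in $\Sigma$ gives $\E[Q(g)\phi(v)F_J]=0$ for all tangent $v$. The bilinear form
\[
    \beta(g,h)=\E[Q(g)\phi(Lh)F_J]
\]
therefore has rank at most two. On the other hand, the field equation gives
\[
    \beta(g,h)=\E[Q'(gh)F_J]+\E\big[Q(g)\big(\partial_hF_J-P'(h)F_J\big)\big].
\]
Given $g$, choose $h\in C_c^\infty$ equal to one on its support, and set $g_j=ge^{ij\xi\cdot x}$ and $h_l=he^{-il\xi\cdot x}$ for $j,l\in\{1,2,3\}$. Let $|\xi|\to\infty$. By \eqref{eq:RL}, $Q(g_j)\to0$ in $L^2(\mu)$ while the factor multiplying it stays bounded in $L^2(\mu)$. Also $Q'(g_jh_l)$ equals $Q'(g)$ for $j=l$, and tends to zero otherwise. Hence
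\[
    \beta(g_j,h_l)\to\delta_{jl}\,\E[Q'(g)F_J].
\]
These $3\times3$ matrices have determinant zero, so $\E[Q'(g)F_J]=0$.

\paragraph{Step 5: proof of (ii).}
By Steps 3 and 4 the quadratic polynomial $P^{(p-2)}$ is null, and hence so is $\phi^2$. Since $\E F_{J_0}=0$, the Wick subtraction drops out, leaving
\[
    0=\lim_{\eps\to0}\int g(x)\,D_{\rho_{\eps,x}}^2D_w^{k-2}Z(J_0)\,dx=k!\int g\,n_1n_2
\]
for every $g\in C_c^\infty$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:contact} in three dimensions}
\label{app:3d}

The renormalised cube is now defined only inside correlation functions, and \eqref{eq:RL} is not available. We first estimate correlators with up to three field insertions in the presence of a complex source, by the skeleton method of Brydges, Fr\"ohlich and Sokal~\cite{BFS1,BFS2}. The factorisation of $Z$ then reduces the four-field correlator that we need to these. Constants in $O(\cdot)$ are uniform for bounded $\|J\|$, and independent of the lattice and of $\eps$.

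\paragraph{Step 1: the random walk representation.}
On the lattice of spacing $a$, write $\int_w=a^3\sum_w$ and $G_{xy}=\langle\phi_x\phi_y\rangle$, and read distances below $a$ as $a$. By (Q1) and the usual bounds on the free propagator,
\begin{equation}
    0\le G_{xy}\le C\big(1+|x-y|^{-1}\big),\qquad \|G\|_q\le C\quad(1\le q\le 5/2).
    \label{eq:G}
\end{equation}
For a non-negative lattice function $t$, let $\langle\cdot\rangle_t$ be the normalised measure with the extra weight $\exp(-\lambda\int_wt_w\phi_w^2)$, and let $G^t$ be its two-point function. By the Griffiths inequalities its moments are non-negative and decrease with $t$. With a semicolon denoting covariance,
\begin{equation}
    \langle F\rangle_t-\langle F\rangle=-\lambda\int_0^1d\theta\int_wt_w\,\langle\phi_w^2;F\rangle_{\theta t}.
    \label{eq:interp}
\end{equation}

The random walk representation~\cite{BFS1} supplies positive measures $\pi^t_{xy}$, on the local times of walks from $x$ to $y$, such that
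\begin{equation}
    \langle\phi_xF\rangle_t=\int_y\int d\pi^t_{xy}(t')\,\Big\langle\frac{\delta F}{\delta\phi_y}\Big\rangle_{t+t'}.
    \label{eq:rw}
\end{equation}
The total mass of $\pi^t_{xy}$ is $G^t_{xy}\le G_{xy}$. When \eqref{eq:rw} is iterated, the joint weight of the walks does not depend on the order in which they are generated. Writing $\pi=\pi^0$, the splitting lemma of~\cite{BFS1} states that
\[
    \int d\pi_{xy}(t)\,t_w\,\Psi(t)=\int d\pi_{xw}(t)\int d\pi^t_{wy}(t')\,\Psi(t+t').
\]
In particular,
\begin{equation}
\begin{split}
    \int d\pi_{xy}\,t_w&=\int d\pi_{xw}(t)\,G^t_{wy}\le G_{xw}G_{wy},\\
    \int d\pi_{xy}\,t_wt_v&\le G_{xw}G_{wv}G_{vy}+G_{xv}G_{vw}G_{wy}.
\end{split}
    \label{eq:split}
\end{equation}
The same upper bounds hold for every $\pi^t$.

Let $\phi_A$ be the product of the fields over a list $A$ of points. Equation~\eqref{eq:rw} and monotonicity give the Gaussian inequality $\langle\phi_x\phi_A\rangle_t\le\sum_{b\in A}G^t_{xb}\langle\phi_{A\setminus b}\rangle_t$. Using it twice, together with the second Griffiths inequality,
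\[
    0\le\langle\phi_x\phi_y;\phi_A\rangle_t\le\sum_{b\ne b'\in A}G_{xb}G_{yb'}\langle\phi_{A\setminus\{b,b'\}}\rangle .
\]
It also gives $\langle e^{\phi(|J|)}\rangle\le\exp(\frac12\|G\|_1\|J\|_2^2)$. Now expand $e^{\phi(J)}$ in powers, bound $J$ by $|J|$, and use $G*|J|\le\|G\|_2\|J\|_2$. With $M^t_x=\langle\phi_xe^{\phi(J)}\rangle_t$ we obtain, uniformly in $t$,
\begin{equation}
    M^t_x=O(1),\qquad \langle\phi_x\phi_y;e^{\phi(J)}\rangle_t=O(1),\qquad \langle\phi_w^2;\phi_ze^{\phi(J)}\rangle_t=O(1+G_{wz}).
    \label{eq:apriori}
\end{equation}
Writing $M=M^0$, it then follows from \eqref{eq:interp} that
\begin{equation}
    G^t_{wz}-G_{wz}=O\Big(\int_vt_vG_{wv}G_{vz}\Big),\qquad M^t_w-M_w=O\Big(\int_vt_v(1+G_{vw})\Big).
    \label{eq:diff}
\end{equation}

\paragraph{Step 2: three insertions.}
Define
\[
    W_{xyz}=\langle\phi_x\phi_y\phi_ze^{\phi(J)}\rangle-G_{xy}M_z-G_{yz}M_x-G_{zx}M_y,\qquad S_{xyz}=\int_wG_{xw}G_{yw}G_{zw}.
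\]
For each $w$, one of $G_{xw}$ and $G_{zw}$ is at most $C(1+|x-z|^{-1})$. Extract the square root of that factor, and bound the remaining integral by $\|G\|_{5/2}^{5/2}$. This gives $S_{xyz}\le C(1+|x-z|^{-1/2})$.

Apply \eqref{eq:rw} to the three fields. Either two of the points are joined by a walk, or all three walks end on the source. The latter terms are $O(1)$, so
\begin{equation}
    W_{xyz}=\int d\pi_{xy}(t)\,(M^t_z-M_z)+\text{two cyclic permutations}+O(1).
    \label{eq:W}
\end{equation}
By \eqref{eq:diff} and \eqref{eq:split},
\begin{equation}
    W_{xyz}=O(1+S_{xyz})=O\big(1+|x-z|^{-1/2}\big).
    \label{eq:W1}
\end{equation}
The same bound holds for the analogous quantity $W^t$ in the measure $\langle\cdot\rangle_t$.

We also need the leading term of $W$. By definition, $\langle\phi_w^2;\phi_ze^{\phi(J)}\rangle_t=2G^t_{wz}M^t_w+W^t_{wwz}$. Hence for $0\le\theta\le1$,
\[
    \langle\phi_w^2;\phi_ze^{\phi(J)}\rangle_{\theta t}=2G_{wz}M_w+O\Big(1+S_{wwz}+\int_vt_v\big[G_{wv}G_{vz}+G_{wz}G_{wv}+G_{wz}\big]\Big).
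\]
Moreover \eqref{eq:split} and \eqref{eq:diff} give
\[
    \int d\pi_{xy}\,t_w=G_{xw}G_{wy}+O\Big(\int_vG_{xv}G_{vw}^2G_{vy}\Big).
\]
Insert these into \eqref{eq:W} through \eqref{eq:interp}, and use \eqref{eq:split} on the remainders. Each error term is bounded by a constant times $\|G\|_2^2$, or $\|G\|_2^4$, or
\[
    \int_v\int_wG_{x_1v}G_{x_2v}G_{vw}^2G_{wx_3}\le\|G\|_{5/2}^2\,\|G^2*G\|_5\le\|G\|_{5/2}^5,
\]
where $(x_1,x_2,x_3)$ is a permutation of $(x,y,z)$, and we used the inequalities of H\"older and Young. Therefore
\begin{equation}
    W_{xyz}=-6\lambda\int_wG_{xw}G_{yw}G_{zw}M_w+O(1).
    \label{eq:W2}
\end{equation}

\paragraph{Step 3: the continuum estimates.}
Smeared correlators with a source converge in the limit (Q1), by the uniform exponential bound of Step~1. Let $G$ now denote the continuum two-point function, which differs from $(4\pi|x-y|)^{-1}$ by a bounded function, and let $G(\alpha,h)=\E[\phi(\alpha)\phi(h)]$. From \eqref{eq:apriori} and \eqref{eq:W1}, for all sources $\alpha,h$,
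\begin{align}
    D_\alpha Z&=O(\|\alpha\|_1),\label{eq:B1}\\
    D_\alpha D_hZ&=G(\alpha,h)Z+O(\|\alpha\|_1\|h\|_1),\label{eq:B2}\\
    D_\alpha^2D_hZ&=G(\alpha,\alpha)D_hZ+2G(\alpha,h)D_\alpha Z+O\big(\|\alpha\|_1\,\tau(\alpha,h)\big),\label{eq:B3}
\end{align}
where $\tau(\alpha,h)=\iint|\alpha(x)||h(y)|(1+|x-y|^{-1/2})\,dx\,dy$. Estimate~\eqref{eq:B1} proves (i). The remainders are holomorphic in $J$, so by Cauchy's estimates these formulae may be differentiated in directions of bounded norm $\|\cdot\|$.

Next smear each argument of \eqref{eq:W2} with $\rho_{\eps,x}$, on lattices with $a\le\eps$, and integrate against $g(x)$. The smeared propagator $G_\eps$ is bounded in $L^2$ and satisfies $|G_\eps(u)|\le C(1+(|u|+\eps)^{-1})$. Hence
\[
    \int|G_\eps(u)|^3\min(|u|,1)\,du=O(1),\qquad \int|G_\eps|^3=O(\eps^{-1}).
\]
By the first bound, replacing $G_\eps^3$ by $\int G_\eps^3$ times a delta function costs $O(1)$. By the second, we may then replace $g$ by its mollification, which differs from it by $O(\eps)$ in $L^1$. We pass to the limit along a subsequence on which $\int G_\eps^3$ converges. This gives constants $b_\eps$, independent of $J$ and $g$, such that for each fixed $g\in C_c^\infty$,
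\begin{equation}
    \mathcal E_\eps(J):=\int g(x)\big(D_{\rho_{\eps,x}}^3Z-c_\eps D_{\rho_{\eps,x}}Z\big)dx=(b_\eps-c_\eps)\int g(x)\,D_{\rho_{\eps,x}}Z\,dx+O(1).
    \label{eq:E}
\end{equation}

By (Q2), every Taylor coefficient of $\mathcal E_\eps$ at $J=0$ converges. Choose $g$ with $G(g,g)>0$ and apply $D_g$ to \eqref{eq:E} at $J=0$. This shows that $b_\eps-c_\eps$ is bounded. So for every $g$ the functionals $\mathcal E_\eps$ are uniformly bounded on bounded sets. Vitali's theorem now extends \eqref{eq:SD3} to all complex sources:
\begin{equation}
    \lambda\,\mathcal E_\eps(J)\to Z(J)\int Jg-D_{Lg}Z(J),
    \label{eq:EOM}
\end{equation}
together with all directional derivatives.

\paragraph{Step 4: proof of (ii) for $k\ge3$.}
Here we are in case (a). Choose $w$ with $n_1(w)=1$ and apply $D_w^{k-3}$ to \eqref{eq:EOM} at $J_0$. All derivatives of $Z$ of order less than $k$ vanish there, so only the cubic term survives. It gives $k!\int g\,n_1^3=0$ for every $g$, and hence $n_1=0$.

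\paragraph{Step 5: proof of (ii) for $k=2$.}
Define $\Sigma$ and its tangent sources as in Step~3 of Appendix~\ref{app:2d}. On $\Sigma$ both $Z$ and $dZ$ vanish. Since $Z=u_1u_2$, a tangent source $v$ lies in the kernel of the Hessian of $Z$, and also satisfies $D_v^3Z=0$.

Choose $e_i$ with $n_i(e_j)=\delta_{ij}$, where the indices take one value in case (a) and two in case (b). Write $D_i=D_{e_i}$, and sum over repeated indices. The matrix $\mathcal H_{ij}=D_iD_jZ$ is invertible near $J_0$. For a source $\alpha$, put
\[
    \nu_i(\alpha)=(\mathcal H^{-1})_{ij}\,D_jD_\alpha Z .
\]
At each point of $\Sigma$ near $J_0$, the source $\alpha-\nu_i(\alpha)e_i$ is orthogonal to the $e_j$ for the Hessian, and is therefore tangent. Expanding the vanishing of the third derivative in this direction, with $\nu_i=\nu_i(\alpha)$, gives
\begin{equation}
    D_\alpha^3Z=3\nu_i\,D_iD_\alpha^2Z-3\nu_i\nu_j\,D_iD_jD_\alpha Z+\nu_i\nu_j\nu_l\,D_iD_jD_lZ\qquad\text{on }\Sigma.
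    \label{eq:cube}
\end{equation}

Take $\alpha=\rho_{\eps,x}$. Let $h\in C_c^\infty$ have $\|h\|_1=1$, and let $v=h-\nu_i(h)e_i$, with the coefficients evaluated at $J_0$. They are $O(1)$ by \eqref{eq:B1}. From here on, constants are independent of $x$ and $h$ as well as $\eps$. At $J_0$ we have $D_iZ=0$ and $D_vD_iZ=0$, so differentiating \eqref{eq:B1}--\eqref{eq:B3} in the directions $e_i$ gives
\begin{align*}
    D_iD_\alpha^2Z&=O(1), & D_vD_iD_\alpha^2Z&=2G(\alpha,h)\,D_iD_\alpha Z+O(\tau(\alpha,h)),\\
    D_vD_iD_\alpha Z&=O(1), & D_vD_iD_jD_\alpha Z&=G(\alpha,h)\,\mathcal H_{ij}+O(1).
\end{align*}
Derivatives with at most one direction other than the $e_i$ are $O(1)$ by \eqref{eq:B1}. In particular $\nu_i$ and $D_v\nu_i$ are $O(1)$. Also
\[
    \nu_iD_iD_\alpha Z=\nu_i\nu_j\mathcal H_{ij}=D_\alpha^2Z=2n_1(\alpha)n_2(\alpha).
\]
Differentiating \eqref{eq:cube} along a curve in $\Sigma$ with velocity $v$ therefore yields
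\begin{equation}
    D_vD_\alpha^3Z(J_0)=6\,G(\alpha,h)\,n_1(\alpha)n_2(\alpha)+O(\tau(\alpha,h)).
    \label{eq:ope}
\end{equation}
This is the expected operator product $\phi^3(x)\phi(y)\sim3G(x-y)\phi^2(x)$.

Now apply $D_v$ to \eqref{eq:EOM} at $J_0$. The right-hand side and the term with $c_\eps$ vanish, since $v$ is in the kernel of the Hessian. Thus the integral of \eqref{eq:ope} against $g(x)$ tends to zero as $\eps\to0$, and
\[
    \Big|\iint g(x)\,n_1(x)n_2(x)\,G(x-y)\,h(y)\,dx\,dy\Big|\le C\,\tau(g,h),
\]
with $C$ independent of $g$ and $h$. Let $g=h$ be a fixed non-negative bump of integral one, rescaled to radius $r$ about a point $x_0$. As $r\to0$, the left-hand side is $r^{-1}\big(c'\,|n_1(x_0)n_2(x_0)|+o(1)\big)$ with $c'>0$, while the right-hand side is $O(r^{-1/2})$. Hence $n_1(x_0)n_2(x_0)=0$.\hfill$\square$

\section{Proofs of Theorems~\ref{thm:stable} and~\ref{thm:other}}
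\label{app:stable}

We use two classical facts about random vectors in finite dimension. If sums of two independent terms are tight, then the terms are tight after shifts by opposite constants~\cite[Chapter~III]{Parthasarathy}. A limit in law of sums of $N_n$ iid terms, with $N_n\to\infty$, is infinitely divisible~\cite[Chapter~XVII]{Feller}.

\paragraph{Theorem~\ref{thm:stable}(a), two blocks.}
Let $f_n=X_n+Y_n$ with independent terms. We claim that every subsequence has a further subsequence along which $X_n$ or $Y_n$ is asymptotically deterministic.

Let $\cD_0\subset\cD$ be a countable dense $\mathbb Q$-subspace. Choose shifts on a basis of $\cD_0$, and extend them linearly, so that $X_n(h)$ and $Y_n(h)$ are tight for all $h\in\cD_0$. A diagonal subsequence converges in finite-dimensional distributions to independent $\mathbb Q$-linear fields $X,Y$ on $\cD_0$, whose sum has law $\mu$. By Appendix~\ref{app:main} one of them, say $X$, is deterministic.

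Put $\kappa_n(h)=1-|\E e^{iX_n(h)}|^2$, which tends to zero on $\cD_0$. If $X_n'$ is an independent copy of $X_n$, then $\kappa_n(h)=\frac12\E|1-e^{i(X_n-X_n')(h)}|^2$. For $h\in\cD$ and $h'\in\cD_0$ it follows that
\[
    \kappa_n(h)\le2\kappa_n(h')+2\kappa_n(h-h')\le2\kappa_n(h')+2\big(1-|\E e^{if_n(h-h')}|^2\big).
\]
Let $n\to\infty$ and then $h'\to h$. This gives $\kappa_n(h)\to0$, proving the claim.

\paragraph{Theorem~\ref{thm:stable}(a), any number of blocks.}
Fix $h\in\cD$ with $0<|Z(ih)|<1$, and put $a_{n,i}=-\log|\E e^{ig_{n,i}(h)}|\ge0$. Then $\sum_ia_{n,i}\to a_\infty=-\log|Z(ih)|>0$. By the claim, the sums over any sequence of subsets of the indices have no limit points other than $0$ and $a_\infty$.

Let $i_n$ maximise $a_{n,i}$. If $a_{n,i_n}\to0$ along a subsequence, suitable partial sums would tend to $a_\infty/2$. Hence $a_{n,i_n}\to a_\infty$, and $g_{n,i_n}$ is not asymptotically deterministic along any subsequence. By the claim, $f_n-g_{n,i_n}$ is asymptotically deterministic.\hfill$\square$

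\paragraph{Theorem~\ref{thm:stable}(b).}
Steps 1 and 2 of Appendix~\ref{app:main}, applied to $Z_1=Z$, give a zero $J$ and a real source $e$ with $D_eZ(J)\ne0$. Approximate $J$ by an element of $\cD+i\cD$ and $e$ by an element of $\cD$, and apply Rouch\'e's theorem. This gives $h_1,h_2,h_3\in\cD$ with
\[
    Z(h_1+ih_2)=0,\qquad D_{h_3}Z(h_1+ih_2)\ne0 .
\]
Suppose that no $\delta$ works. Then the law of $(\phi(h_j))_{j\le3}$ is a limit of $N_n$-fold convolution powers, with $N_n\ge2$. If $N_n=N$ along a subsequence, the summands are tight after a common shift. The shifts are bounded because the sums are tight, so the limit is an $N$-fold convolution power. If instead $N_n\to\infty$, the limit is infinitely divisible, and so is a convolution square.

In both cases $Z(\sum_jz_jh_j)=\Omega(z)^N$ for some $N\ge2$, where $\Omega$ is the Laplace transform of a probability measure on $\R^3$. It is finite for all real $z$, and hence entire. The gradient of $\Omega^N$ vanishes at each of its zeros, which contradicts the choice of the $h_j$.\hfill$\square$

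\paragraph{Theorem~\ref{thm:other}(a).}
The path measure is stationary and satisfies (P1) and (P2) by the Feynman--Kac formula. Let $H$ be the Hamiltonian, normalised to have ground state energy zero, let $q$ be the position operator, and let $E(s)=\inf\operatorname{spec}(H-sq)$. The Trotter formula gives $\log Z(h)\le-\int E(h(t))\,dt$. Since $E(s)\ge-c(|s|+|s|^{p/(p-1)})$, where $p$ is the degree of the potential, (A2) holds. Appendix~\ref{app:2d}, Steps 1 and 2 of Appendix~\ref{app:main}, and the proof just given use nothing else, and are unchanged in $d=1$.\hfill$\square$

\paragraph{Theorem~\ref{thm:other}(b).}
Suppose that $Z=\Omega^N$ with $\Omega$ entire on $\mathbb C^V$ and $N\ge2$. Write $D_x=\partial/\partial J_x$. Integration by parts gives
\begin{equation}
    \lambda D_x^3Z+\sum_yA_{xy}D_yZ=J_xZ .
    \label{eq:lat}
\end{equation}
Since $|Z(J)|\le\exp C(1+|J|^{4/3})$, $Z$ has zeros, as in Step~1 of Appendix~\ref{app:main}. Near a generic point of any component of its zero set, $Z=u^k$ with $du\ne0$ and $k$ a multiple of $N$. If $k\ge3$, the coefficient of $u^{k-3}$ in \eqref{eq:lat} gives $(D_xu)^3=0$ on the zero set for every $x$, a contradiction. Hence $N=2$, and $\Omega$ vanishes to first order on each component.

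On the zero set, \eqref{eq:lat} now reads $D_x\Omega\,D_x^2\Omega=0$. On a component where $D_x\Omega$ vanishes identically, $D_x$ is tangent, so $D_x^2\Omega$ vanishes there too. Thus $D_x^2\Omega$ vanishes on the whole zero set, and $D_x^2\Omega/\Omega$ is entire.

Restricted to the $J_x$ axis, $\Omega$ is therefore a non-zero solution of $\omega''=Q\omega$ with $Q$ entire. Such a solution has infinite order if $Q$ is transcendental, and order $(n+2)/2$ if $Q$ is a polynomial of degree $n\ge1$~\cite[Chapters~4 and~5]{Laine}. Our solution has order at most $4/3$, so $Q$ is constant. Then $Z$ has exponential type on this axis, which makes $\phi_x$ a bounded random variable. This is false.\hfill$\square$

\end{document}
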